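# Slow convergence and divergence of SQP methods near regular solutions of Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Fletcher, Leyffer, Ralph and Scholtes states that Sequential Quadratic Programming (SQP), applied directly to a Mathematical Program with Equilibrium Constraints (MPEC), converges quadratically near a regular strongly stationary point, provided its subproblems remain consistent. We show that, for the full-step method in exact arithmetic, these assumptions imply neither convergence nor any rate of convergence.

With linear constraints, and from an open set of starting points that reaches the solution, the iterates can converge more slowly than any prescribed sequence, or approach a cycle of nonstationary points. With quadratic constraints they can tend to infinity from special starting points arbitrarily near the solution. Every subproblem encountered has exactly one stationary point, which is its global minimizer. We then give a condition on the constraint Jacobian which, at a regular solution, is necessary and sufficient for stability of the SQP step. It yields local R-quadratic convergence without any assumption on consistency.

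**Keywords:** SQP, MPEC, complementarity constraints, local convergence, counterexample.

**AMS-MSC2020:** 90C30, 90C33, 90C55, 65K05.

## 1 Introduction

This paper concerns the MPEC

$$\text{minimize } f(z)\quad\text{subject to}\quad c_{\mathcal E}(z)=0,\quad c_{\mathcal I}(z)\ge0,\quad 0\le z_1\perp z_2\ge0, \tag{1.1}$$

in the variables $z=(w,z_1,z_2)$. With $S(z)=z_1^Tz_2$, it is equivalent to the nonlinear program (NLP)

$$\text{minimize } f(z)\quad\text{subject to}\quad c_{\mathcal E}(z)=0,\quad c_{\mathcal I}(z)\ge0,\quad z_1,z_2\ge0,\quad S(z)\le0. \tag{1.2}$$

Let $\mu=(\lambda,\nu,\xi)$ collect the multipliers of $c$, of the bounds and of $S\le0$. At an iterate $(z,\mu)$, SQP solves

$$(QP)\quad\left\{\begin{array}{ll}\underset{d}{\text{minimize}}&\nabla f^Td+\tfrac12d^TWd\\ \text{subject to}&c_{\mathcal E}+\nabla c_{\mathcal E}^Td=0,\quad c_{\mathcal I}+\nabla c_{\mathcal I}^Td\ge0,\\ &z_1+d_1\ge0,\quad z_2+d_2\ge0,\quad S+\nabla S^Td\le0,\end{array}\right.$$

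where $W=\widehat W+\xi\nabla^2S$ and $\widehat W=\nabla^2f-\sum_i\lambda_i\nabla^2c_i$. The next iterate consists of $z^+=z+d$ and the multiplier $\mu^+$ of $(QP)$.

No feasible point of (1.2) satisfies the Mangasarian–Fromovitz constraint qualification, yet SQP performs well on such problems [3]. The standard explanation is due to Fletcher, Leyffer, Ralph and Scholtes [4], whose work we cite in its report version. They assume linear independence, second order sufficiency and strict complementarity in forms suited to MPECs, and a QP solver that uses linearly independent bases. Their first theorem [4, Section 5.1] gives quadratic convergence from nearby points with $S=0$. Their second [4, Section 5.2] asserts the same for $S>0$, provided all subproblems are consistent. The result is still quoted in this form [10, Section 3.2.1].

The earlier examples of failure known to us lie outside these hypotheses. Inconsistent subproblems are studied in [4, 5]. The examples of [4, Section 7] violate a regularity assumption or are not of the form (1.1). Slow convergence on degenerate NLPs is usually traced to convergence to a critical multiplier [7], whereas the multipliers in our examples do not converge. Other local theories change the method, by an elastic mode [1], by selecting a smooth piece or an active set [6, 8], or by keeping complementarity in the subproblem [9]. The recent paper [9] describes the hypotheses of [4] as restrictive. We know of no earlier proof that they are insufficient.

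We show that the second theorem of [4] is false, and that weakening its rate cannot repair it. Under all of its hypotheses, the following can happen.

1. With a convex quadratic objective, four variables and one linear constraint, the order of convergence can be exactly $\sqrt2$ (Proposition 3.1).
2. With linear constraints, convergence can be arbitrarily slow or can fail, on an open set of starting points (Theorem 4.1 and Corollary 4.1).
3. Even if $(QP)$ is consistent wherever $z_1,z_2\ge0$, particular sequences starting arbitrarily near the solution can tend to infinity (Theorem 5.1).

All these iterates have $S>0$, so the first theorem of [4] is not contradicted. Theorem 6.1 identifies the missing hypothesis: some direction tangent to the active constraints must decrease all positive components of $(z_1,z_2)$ at once.

Section 2 explains the mechanism on a small example. Section 3 states the assumptions and gives a test for uniqueness of QP solutions. Sections 4 and 5 contain the main constructions, and Section 6 the corrected theorem. Section 7 discusses the scope of the results.

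Throughout, iterates are written $z^{(k)}$, norms are maximum norms unless stated otherwise, and $\sigma\ge0$ denotes the slack in the last constraint of $(QP)$. We describe points of $(QP)$ by $z+d$ rather than by $d$ when convenient.

## 2 An illustrative example

Consider

$$\begin{array}{ll}\text{minimize}&(u-v)^2-4x-2y-u-v\\ \text{subject to}&r:=1-x-y-u-v\ge0,\\ &0\le x\perp y\ge0,\quad 0\le u\perp v\ge0.\end{array} \tag{2.1}$$

The point $z^*=(x,y,u,v)=(0,1,0,0)$ is a strict local minimizer, with $\lambda^*=\xi^*=2$, $\nu_x^*=\nu_y^*=0$ and $\nu_u^*=\nu_v^*=1$. If $y^+>0$, the stationarity conditions of $(QP)$ are

$$\begin{aligned}\nu_x^+&=\lambda^+-4+\xi d_y+\xi^+y,\\ 0&=\lambda^+-2+\xi d_x+\xi^+x,\\ \nu_u^+&=\lambda^+-1+2(u^+-v^+)+\xi d_v+\xi^+v,\end{aligned}$$

together with the last equation with $u$ and $v$ exchanged. Let $\delta>0$ be small and $0\le\xi\le3$. Substitution verifies the following two steps.

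*Blocked step.* From $(\delta,1-\delta,0,0)$ the method moves to $(0,1-\delta,\delta/2,\delta/2)$, with

$$\lambda^+=1-\tfrac12\xi\delta,\qquad \xi^+=\Xi:=\delta^{-1}+\tfrac32\xi,\qquad \nu_x^+=\delta^{-1}+O(1).$$

*Released step.* From there it moves to $(\delta',1-\delta',0,0)$, where $\delta'=\delta^2/(4(1-\delta))$, with

$$\lambda^+=2+O(\delta),\qquad \xi^+=1+O(\delta),\qquad \nu_u^+=\nu_v^+=\tfrac12+O(\delta).$$

The pattern then repeats. While $x>0$, the linearization of $S\le0$ forbids any increase in $y$. Its multiplier grows to about $1/x$, so the term $\xi^+x$ has order one however small $x$ is. This term drives the multipliers of $u\ge0$ and $v\ge0$ to zero, and the violation of complementarity passes to $(u,v)$. The next step passes it back.

This locates the gap in [4, Section 5.2]. The argument there requires constraints with positive optimal multipliers to be active in all nearby consistent subproblems. That can fail when $\xi^+x$ is not small.

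## 3 Regular solutions and well-posed subproblems

### 3.1 Assumptions

This section follows the terminology of [4, 12]. Given a feasible point $z^*$, relabel the variables as $z=(w,x,y,u,v)$ so that

$$S=x^Ty+u^Tv,\qquad x^*=0,\quad y^*>0,\quad u^*=v^*=0.$$

Let $\mathcal A$ index the constraints $c_i$ that vanish at $z^*$, and put

$$h(z)=(c_{\mathcal A}(z),x,u,v),\qquad \mathcal T=\{s:\nabla h(z^*)^Ts=0\}.$$

We call $z^*$ a *regular solution* if the following hold.

**[A1]** The functions $f$ and $c$ have Lipschitz continuous second derivatives near $z^*$.

**[A2]** The matrix $\nabla h(z^*)$ has full column rank (MPEC-LICQ).

**[A3]** There is $\pi^*=(\lambda^*_{\mathcal A},\hat\nu_x^*,\hat\nu_u^*,\hat\nu_v^*)$ with $\nabla f(z^*)=\nabla h(z^*)\pi^*$, and the matrix $\widehat W^*$ at $(z^*,\lambda^*)$ is positive definite on $\mathcal T$. The remaining components of $\lambda^*$ and $\hat\nu^*$ are zero.

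**[A4]** We have $\lambda_i^*\ne0$ for $i\in\mathcal E$, $\lambda_i^*>0$ for $i\in\mathcal A\cap\mathcal I$, and $\hat\nu_u^*,\hat\nu_v^*>0$.

Such a point is strongly stationary. Its *basic multiplier* [4] for (1.2) is $\mu^*=(\lambda^*,\nu^*,\xi^*)$, where

$$\xi^*=\max\{0,\ \max_j(-\hat\nu^*_{x_j}/y_j^*)\},\qquad \nu^*=\hat\nu^*+\xi^*\nabla S(z^*). \tag{3.1}$$

In all our examples $\hat\nu_x^*<0$. Thus every active constraint has a nonzero MPEC multiplier, and [A1]–[A4] imply all the assumptions that [4] places on the problem.

### 3.2 Well-posed subproblems

The other assumptions of [4] concern the subproblems. Our examples meet them in the following strong form.

**Definition 3.1** *A QP is* well posed *if it has exactly one stationary point, this point is a global minimizer, and it satisfies linear independence of the active constraints, strict complementarity and second order sufficiency.*

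A well-posed QP leaves the solver no choice of step, basis or multiplier.

**Lemma 3.1** *Let $\bar z$ be a stationary point of a QP with Hessian $W$, at which linear independence and strict complementarity hold. For feasible $z$ put $e=z-\bar z$. Let $\Lambda(z)$ be the sum of the inequality slacks at $z$, weighted by the multipliers at $\bar z$. The QP is well posed if*

$$\Lambda(z)+e^TWe>0\quad\text{for all feasible }z\ne\bar z. \tag{3.2}$$

**Proof.** Let $Q$ be the objective, so that $\nabla Q(\bar z)^Te=\Lambda(z)\ge0$. A second stationary point $z$ would satisfy $0\ge\nabla Q(z)^Te=\Lambda+e^TWe$, contrary to (3.2). Also $Q(z)-Q(\bar z)=\frac12\Lambda+\frac12(\Lambda+e^TWe)>0$ for feasible $z\ne\bar z$. Finally, a small $e\neq0$ tangent to the active constraints has $\Lambda=0$, and hence $e^TWe>0$. □

**Lemma 3.2** *A well-posed QP with bounded feasible set remains well posed under small changes of its data. Its active set is unchanged, and its solution and multipliers vary continuously.*

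**Proof.** By the implicit function theorem (see [11]), nearby QPs have exactly one primal-dual stationary pair near the original one. This pair varies continuously and has the same active set and regularity properties.

The perturbed feasible sets are uniformly bounded. Linear independence at one point of a polyhedron gives the Mangasarian–Fromovitz condition at all its points. Hence the stationary pairs of the perturbed QPs are bounded, and converge to the original pair as the perturbation vanishes. For small perturbations there is therefore only one. It is the global minimizer, which exists by compactness. □

We say that a set of starting points $(z^{(0)},\mu^{(0)})$ *reaches the solution* if its closure contains $(z^*,\mu^*)$.

**Proposition 3.1** *The solution $z^*$ of (2.1) is regular. On an open set of starting points that reaches the solution, all subproblems are well posed, and for $n\ge1$*

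$$\|z^{(2n)}-z^*\|=\|z^{(2n+1)}-z^*\|=\delta_n\to0,\qquad \delta_{n+1}=\frac{\delta_n^2}{4(1-\delta_n)}>0.$$

*Thus convergence is not Q-superlinear and has R-order exactly $\sqrt2$. Moreover $\xi^{(2n+1)}\to\infty$.*

**Proof.** Here $\mathcal T=\{0\}$ and $\pi^*=(2,-2,1,1)$, so $z^*$ is regular. In both steps of Section 2 the active constraints are independent and have positive multipliers. We check (3.2).

In the blocked step the active slacks are $x,r,\sigma$. Since $|e_y|\le1$,

$$e^TWe=2(e_u-e_v)^2+2\xi(xe_y+e_ue_v)\ge\tfrac12(e_u-e_v)^2-6x.$$

As $\nu_x^+>6$, the left side of (3.2) is positive unless $x=r=\sigma=0$ and $e_u=e_v$. These equations give $e=0$.

In the released step the active slacks are $r,u,v,\sigma$, where $\sigma=\delta^2/4-(1-\delta)x-\delta(u+v)/2$. Hence $-\delta'\le e_x\le0$ and $|e_x|\le2(\sigma+u+v)$. Since $e_y=-e_x-r-u-v$,

$$e^TWe\ge-2\Xi e_x^2\ge-4\Xi\delta'(\sigma+u+v).$$

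As $\Xi\delta'=O(\delta)$, (3.2) follows.

Now start at $(\delta,1-\delta,0,0)$ with multiplier $\mu^*$. By Lemma 3.2, all nearby starting points give the same active sets in the first two steps. Their second iterate is therefore of the form $(\delta_1,1-\delta_1,0,0)$, with $\delta_1>0$ small and $0<\xi<3$, and induction applies. Take the union of these neighbourhoods over small $\delta$. The order follows from $\log(1/\delta_n)\asymp2^n$. □

## 4 Arbitrarily slow convergence with linear constraints

When $x$ has several components, a blocked step depends on their ratios, which need not settle as $x\to0$. This section uses these ratios to carry a number $\tau$ from one blocked step to the next, and to apply a prescribed map to it.

### 4.1 The problem

Let $\theta\in C^\infty(\mathbb R)$ satisfy $\theta\ge1$ on $[0,\frac18]$, and let $M$ be its maximum there. Put

$$\Theta(t)=\int_0^1s^2\theta(st)\,ds,\qquad\text{so that}\qquad 3\Theta+t\Theta'=\theta.$$

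The variables are a scalar $w$, pairs $(x_i,y_i)$ for $i=0,1,2$, and pairs $(u_j,v_j)$ for $j=1,2$. Write $X=x_0+x_1+x_2$ and $t_j=y_0-y_j$, and define

$$F=\tfrac12w^2+\sum_{j=1}^2\Big[t_j+wt_j^2+\tfrac12(x_j^2+u_j^2+v_j^2)+x_j^2v_j+\tfrac12X^2x_ju_j+x_{3-j}u_jv_j^3\Theta(t_j)\Big].$$

The problem is

$$\begin{array}{ll}\text{minimize}&F-S+(X+y_0-1)\\ \text{subject to}&X+y_0-1=0,\quad -1\le w\le1,\\ &r_j:=t_j-u_j-v_j\ge0\quad(j=1,2),\\ &0\le x\perp y\ge0,\quad0\le u\perp v\ge0.\end{array} \tag{4.1}$$

Let $z^*$ have $y=(1,1,1)$ and all other components zero. The ten active constraints are independent, and $\mathcal T$ is the $w$-axis, along which the curvature is $1$. The equality, the constraints $r_j\ge0$ and the bounds on $u,v$ have multiplier $1$, and $\hat\nu^*_{x_i}=-1$. So $z^*$ is regular and $\xi^*=1$.

**Theorem 4.1** *For (4.1) there is an open set $\Omega$ of starting points that reaches the solution and has the following property. From any point of $\Omega$ all subproblems are well posed, and there are $\tau_n\in(0,\frac18]$ such that, for $n\ge1$,*

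$$\|z^{(2n+1)}-z^*\|=\tau_n,\qquad\|z^{(2n+2)}-z^*\|=\tau_n^2,$$

$$\tau_{n+1}=(1-\kappa_n)\frac{\tau_n}{\theta(\tau_n)},\qquad0\le\kappa_n\le2^{-2^n}. \tag{4.2}$$

### 4.2 Proof of Theorem 4.1

On the hyperplane $X+y_0=1$ we use the coordinates $(w,X,x_1,x_2,t,u,v)$. With $\zeta=\xi-1$,

$$S=X(1-X)-x_1t_1-x_2t_2+u^Tv,\qquad f+\xi S=F+\zeta S.$$

Stationarity in $(QP)$ means that

$$\nabla F+\nabla^2F\,d+\zeta\nabla^2S\,d+\zeta^+\nabla S \tag{4.3}$$

equals the sum of the gradients of the other active inequalities, weighted by their multipliers. Let $\nu_i$ be the multiplier of $x_i\ge0$, where $x_0=X-x_1-x_2$, and let $\lambda_j$ be that of $r_j\ge0$. At feasible points of $(QP)$, all coordinates except $w$ lie in $[0,1]$.

An iterate on the hyperplane is of *type $j$* if

$$X=\alpha>0,\quad x_j=\delta>0,\quad x_{3-j}=0,\quad t=u=v=0,\quad w=\omega\in[0,1],\quad\zeta\ge0.$$

For such an iterate put

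$$\tau=\alpha^2/\delta,\qquad\eta=\max(\alpha,\zeta)/\tau.$$

It is *admissible* if $\tau\le\frac18$ and $\eta\le\eta_0$. Here $\eta_0\le\frac14$ is a sufficiently small constant depending only on $\theta$. Note that $\delta\le\eta^2\tau$.

**Lemma 4.1** *The two subproblems following an admissible iterate of type $j$ are well posed. Their solutions have distances $\tau$ and $\tau^2$ from $z^*$. The second is admissible of type $3-j$, has $\omega'=\tau^2$ and $\zeta'>0$, and satisfies*

$$(1-\eta)\frac{\tau}{\theta(\tau)}\le\tau'\le\frac{\tau}{\theta(\tau)},\qquad\eta'\le\eta^2. \tag{4.4}$$

**Proof.** By symmetry take $j=1$.

*(a) The blocked step.* Here $\sigma=\delta t_1-\alpha^2-(1-2\alpha)X$. Consider the point whose only nonzero coordinates are

$$t_1=\tau,\qquad u_1=a:=\delta^2\frac{\tau-\zeta}{1-\zeta^2},\qquad v_1=b:=\delta^2\frac{1-\zeta\tau}{1-\zeta^2}.$$

Since $\zeta\le\eta\tau$,

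$$0<b\le\delta^2,\qquad(1-\eta)\tau\le a/b\le\tau. \tag{4.5}$$

In particular $r_1>0$. The point is feasible, and its active slacks $x_0,x_1,x_2,r_2,u_2,v_2,\sigma$ have independent gradients.

The $u_1$ and $v_1$ components of (4.3) are $a+\zeta b-\alpha^2\delta$ and $b+\zeta a-\delta^2$. Both vanish, as does the $w$ component. The $t_1$ component gives

$$\zeta^+=Z:=(1+2\omega\tau)/\delta+\zeta\in[1/\delta,\,2/\delta].$$

The remaining components give multiplier $1$ for each of $r_2,u_2,v_2$, and

$$\nu_0=\nu_2=(1-2\alpha)Z+2\zeta\alpha+\alpha\delta a,\qquad\nu_1=\nu_0+2\delta b+\tfrac12\alpha^2a-\zeta\tau.$$

Each $\nu_i$ is at least $Z/2$. Hence $\Lambda\ge\frac12ZX+\sigma+r_2$.

At a feasible point, $e_X=X$ and $0\le e_{x_j}=x_j\le X$. The terms of $e^TWe$ that contain one of these components are therefore bounded in modulus by $CX$, for an absolute constant $C$. The other terms sum to

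$$e_w^2+\sum_j\big(2\omega e_{t_j}^2+e_{u_j}^2+e_{v_j}^2+2\zeta e_{u_j}e_{v_j}\big).$$

For small $\eta_0$ we have $Z>2C$. Thus $\Lambda+e^TWe>0$ unless $X,\sigma,r_2,e_w,e_u,e_v$ all vanish, which forces $e=0$. Lemma 3.1 applies.

*(b) The released step.* Now $\sigma=ab-X+\tau x_1-bu_1-av_1$. Consider the point whose only nonzero coordinates are

$$w=\tau^2,\qquad X=\alpha':=ab,\qquad x_2=\delta':=ab^3\theta(\tau).$$

It has $x_0>0$, because $b^2M<1$. Its active slacks are $x_1$, $\sigma$ and all $r_j,u_j,v_j$, and their gradients are independent.

The linearization of $u_1v_1^3\Theta(t_1)$ about $(t_1,u_1,v_1)=(\tau,a,b)$ has the value $-ab^3(3\Theta+\tau\Theta')=-\delta'$ at the origin. So the $x_2$ component of (4.3) vanishes. The $w$ component is $\tau^2+(\tau^2-2\tau^2)=0$. The components $X,x_1,t_1,t_2$ give

$$\zeta'=2Zab,\quad\nu_1=(Z-\zeta')\tau,\quad\lambda_1=1+2\tau^3+ab^3\Theta'(\tau)\delta',\quad\lambda_2=1-Z\delta'.$$

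The multipliers of $u_1$ and $v_1$ are

$$\lambda_1-(Z-\zeta')b+b^3\Theta(\tau)\delta'\qquad\text{and}\qquad\lambda_1-(Z-\zeta')a+3ab^2\Theta(\tau)\delta',$$

and those of $u_2,v_2$ equal $\lambda_2$. Since $Zb\le2\delta$ and $Z\tau\ge\eta^{-2}$, all active multipliers are at least $\frac34$. Recalling that $t_j=r_j+u_j+v_j$, we obtain

$$\Lambda\ge\tfrac34D,\qquad D:=\sigma+x_1+t_1+t_2.$$

Feasibility gives $(1-\tau)X\le ab$, so $|e_X|$, $x_1$ and $|e_{x_2}|$ are at most $2ab$. The formula for $\sigma$ also gives $|e_X|\le D$. Dropping nonnegative terms,

$$\begin{aligned}e^TWe\ge{}&e_w^2+4\tau e_wt_1+e_{x_2}^2-2Z(e_X^2+x_1t_1+e_{x_2}t_2)\\ &+2e_{x_2}\big(ab^3\Theta'(\tau)t_1+b^3\Theta(\tau)u_1+3ab^2\Theta(\tau)v_1\big)\\ \ge{}&\tfrac12e_w^2+e_{x_2}^2-\big(\tfrac18+O(\delta)\big)D.\end{aligned}$$

The last inequality uses $4\tau|e_w|t_1\le\frac12e_w^2+8\tau^2t_1^2$ and $t_1\le1$. Thus $\Lambda+e^TWe>0$ unless $D=e_w=e_{x_2}=0$, which forces $e=0$. Lemma 3.1 applies again.

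*(c) The new parameters.* The new iterate has type 2, and $\tau'=\alpha'^2/\delta'=a/(b\,\theta(\tau))$. So (4.5) gives the bounds on $\tau'$. Also $\alpha'\le\tau\delta^4$ and $\zeta'\le4\tau\delta^3$, whence $\eta'\le8M\delta^3\le\eta^2$. The two distances from $z^*$ are attained by $y_1=1-\tau$ and by $w=\tau^2$. □

To prove Theorem 4.1, start at the iterate of type 1 with $\alpha=\tau^2$, $\delta=\tau^3$, $\omega=0$ and $\mu=\mu^*$. It has $\eta=\tau$ and tends to $(z^*,\mu^*)$ as $\tau\to0$. For small $\tau$, the iterate two steps later satisfies all inequalities in the definitions of type and admissibility strictly.

By Lemma 3.2, every nearby starting point gives two well-posed subproblems with the same active sets. It therefore also leads to an admissible iterate of type 2. Let $\Omega$ be the union of these neighbourhoods, and apply Lemma 4.1 inductively. The bound on $\kappa_n$ follows from $\eta_0\le\frac14$ and $\eta'\le\eta^2$. □

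### 4.3 Consequences

**Corollary 4.1** *Each of the following holds for a suitable problem (4.1), from every starting point in $\Omega$.*

*(a) Given $\gamma\in(0,1)$, the iterates converge to $z^*$ with $\tau_{n+1}/\tau_n\to\gamma$. The objective is a polynomial.*

*(b) The iterates approach a cycle of period four that consists of feasible nonstationary points, and $z^*$ is not an accumulation point. The objective is a polynomial.*

*(c) Given positive numbers $\beta_k\to0$, the iterates converge to $z^*$, but $\|z^{(k)}-z^*\|\ge\beta_k$ for all large $k$. The objective is $C^\infty$.*

**Proof.** For (a) take $\theta\equiv1/\gamma$.

For (b) take $\theta\equiv1$. Since $\prod_n(1-\kappa_n)>\frac12$, the $\tau_n$ decrease to a limit $\tau_\infty>0$. By the proof of Lemma 4.1, the limiting cycle visits in turn the points whose only nonzero coordinate is $t_1=\tau_\infty$, $w=\tau_\infty^2$, $t_2=\tau_\infty$ and $w=\tau_\infty^2$. Each is feasible. At each we have $\partial f/\partial w=\tau_\infty^2\ne0$, although no active constraint involves $w$.

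For (c) choose integers $N_i\ge1$ such that $\beta_k\le4^{-i-5}$ for $k\ge N_i$. Take $\theta=1+\psi$, where $\psi$ is smooth, $0<\psi\le1$ on $(0,1]$, and $\psi\le1/N_i$ on $[0,2^{-i}]$ for all $i\ge1$. A sum of bump functions on overlapping dyadic intervals, with sufficiently small coefficients, has these properties. Since $\psi>0$ on $(0,1]$, (4.2) gives $\tau_n\downarrow0$.

Let $2^{-i}<\tau_1$, and let $n_0$ be the first index with $\tau_{n_0}\le2^{-i}$. Applying (4.2) from index $n_0-1$ gives

$$\tau_{n_0+N_i}\ge2^{-i}\cdot\tfrac14(1+1/N_i)^{-N_i}>2^{-i-4}.$$

Hence $\tau_n\le2^{-i-4}$ implies $n\ge N_i$. For large $n$, choose $i$ with $2^{-i-5}<\tau_n\le2^{-i-4}$. Then $\tau_n\ge\tau_n^2>4^{-i-5}\ge\beta_k$ for $k=2n+1$ and $k=2n+2$. □

## 5 Divergence with uniformly consistent subproblems

Problem (4.1) has inconsistent subproblems at some points near $z^*$, although the iterates never visit them. One might hope to save the theorem by requiring a feasible step of length $O(\|z-z^*\|)$ at every $z$ with $z_1,z_2\ge0$. This section shows that this is not enough. The blocked steps now make $\lambda$ oscillate, and the resulting Hessians amplify the error in $w$.

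Fix $\gamma>0$ and put $g=13+\gamma^{-1}+2\gamma^{-2}$. Denote the standard basis of $\mathbb R^4$ by $p_1,q_1,p_2,q_2$, in this order, and let

$$H=\begin{bmatrix}g+8&4&-1/\gamma&0\\4&1&0&0\\-1/\gamma&0&g+8&4\\0&0&4&1\end{bmatrix},\qquad K_1=\begin{bmatrix}-4&-1&0&0\\-1&\gamma^2g&\gamma g&0\\0&\gamma g&-8&-4\\0&0&-4&0\end{bmatrix}.$$

Define $K_2$ from $K_1$ by exchanging $(p_1,q_1)$ with $(p_2,q_2)$. This exchange leaves $H$ unchanged. Both $H$ and $G:=H+K_1$ are positive definite, because

$$\begin{aligned}w^THw&=(4w_1+w_2)^2+(4w_3+w_4)^2+(g-8)(w_1^2+w_3^2)-\tfrac2\gamma w_1w_3,\\ w^TGw&=(4w_1+w_2)^2+w_4^2+(g-12)w_1^2+g\tilde w^2-\tfrac2\gamma w_1\tilde w,\end{aligned}$$

where $\tilde w=w_3+\gamma w_2$.

Let $L_j(w,w')=w^TK_jw'-\frac12w^TK_jw$ be the linearization of $\frac12w^TK_jw$ about $w$. Direct multiplication gives

$$K_1p_1=-Hq_1,\qquad G(q_1-\gamma p_2)=Hq_1, \tag{5.1}$$

$$L_1(p_1,q_1)=1,\quad L_1(q_1,\gamma p_2)=\tfrac12\gamma^2g\ge1,\quad L_2(p_1,q_1)=L_2(q_1,\gamma p_2)=0. \tag{5.2}$$

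For $w\in\mathbb R^4$ and $x,y,u,v\in\mathbb R^2$, now define

$$F=\tfrac12w^THw+\sum_{j=1}^2\Big[u_j+v_j+\tfrac12(u_j^2+v_j^2)+\tfrac14x_j^5u_j+x_j^2v_j+\tfrac12v_j^3(y_{3-j}-1)\Big],$$

and consider

$$\begin{array}{ll}\text{minimize}&F-S+c_1+c_2\\ \text{subject to}&c_j:=1-y_j-u_j-v_j+\tfrac12w^TK_jw\ge0\quad(j=1,2),\\ &0\le x\perp y\ge0,\quad0\le u\perp v\ge0.\end{array} \tag{5.3}$$

Let $z^*$ have $y=(1,1)$ and all other components zero. Then $\lambda_j^*=\hat\nu_{u_j}^*=\hat\nu^*_{v_j}=1$, $\hat\nu^*_{x_j}=-1$ and $\xi^*=1$. The active constraints are independent, and $\mathcal T$ is the $w$-space, on which $\widehat W^*=H$. So $z^*$ is regular.

At any $z$ with $z_1,z_2\ge0$, the point given by $w^+=w/2$, $x^+=u^+=v^+=0$ and $y_j^+=\min(y_j,1)$ is feasible in $(QP)$. The corresponding step has length at most $\|z-z^*\|$.

**Theorem 5.1** *Let $\gamma>0$, and let $t>0$ be sufficiently small. Apply SQP to (5.3), starting from*

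$$w=tp_1,\quad x=(t^2,0),\quad y=(1,1),\quad u=v=0,\quad\mu=\mu^*.$$

*Then all subproblems are well posed, and $\|w^{(2n)}\|=\|w^{(2n+1)}\|=\gamma^nt$ for all $n\ge0$. In particular, $\|z^{(k)}\|\to\infty$ if $\gamma>1$.*

**Proof.** Consider any iterate with

$$w=tp_1,\quad x=(\delta,0),\quad y=(1,Y),\quad u=v=0,\quad\lambda=(1,1),\quad\xi=1, \tag{5.4}$$

where $Y\ge1$, $t>0$, $\delta\le t^2\le1/\delta$, and $\delta>0$ is below a small constant depending on $\gamma$. We show that two steps reproduce (5.4), with the indices exchanged and $(t,\delta)$ replaced by $(\gamma t,\delta^7)$. The inequalities on $(t,\delta)$ are preserved once $\delta^6\le\gamma^2\le\delta^{-6}$, so this proves the theorem.

The stationarity condition of $(QP)$ is

$$\nabla F+Wd+\sum_j(1-\lambda_j^+)\nabla c_j+(\xi^+-1)\nabla S=\nu^+. \tag{5.5}$$

Write $r_j$ for the slack of the linearized constraint $c_j\ge0$.

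*(a) The blocked step.* Here $W=\nabla^2F$ and $\sigma=\delta(1-y_1)-x_1-Yx_2$. Take

$$w=tq_1,\quad x=0,\quad y=(1,1),\quad u=(\delta^5,0),\quad v=(\delta^2,0),$$

with $\lambda^+=(0,1)$ and $\xi^+=1+1/\delta$. By (5.2), $r_1=t^2-\delta^2-\delta^5>0$ and $r_2=0$.

The $w$ component of the left side of (5.5) vanishes by (5.1). The components $y,u_1,v_1$ vanish by substitution. The others give

$$\nu^+_{x_1}=\delta^{-1}+2\delta^3+\tfrac54\delta^9,\qquad\nu^+_{x_2}=Y/\delta,\qquad\nu^+_{u_2}=\nu^+_{v_2}=1.$$

The active slacks $x_1,x_2,u_2,v_2,r_2,\sigma$ have independent gradients. Further,

$$e^TWe=e_w^THe_w+e_u^Te_u+e_v^Te_v+x_1\big(\tfrac52\delta^4e_{u_1}+4\delta e_{v_1}\big).$$

The last term is at least $-x_1$, since $e_{u_1}\ge-\delta^5$ and $e_{v_1}\ge-\delta^2$. Thus $\Lambda+e^TWe>0$ unless $x,r_2,\sigma,e_w,e_u,e_v$ all vanish, which forces $e=0$. Lemma 3.1 applies.

*(b) The released step.* Now $W=\nabla^2F+\nabla^2c_1+\delta^{-1}\nabla^2S$ and $\sigma=\delta^7-x_1-x_2-\delta^2u_1-\delta^5v_1$. Take

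$$w=\gamma tp_2,\quad x=(0,\delta^7),\quad y=(1+\tfrac12\gamma^2gt^2,\ 1),\quad u=v=0,$$

with $\lambda^+=(1,1)$ and $\xi^+=1$. By (5.2), $r_1=r_2=0$.

The $w$ component of the left side of (5.5) vanishes by (5.1). The $y_2$ component is $\frac12\delta^6-\frac32\delta^6+\delta^{-1}\delta^7=0$, and the $y_1$ and $x_2$ components are also zero. The others give

$$\nu^+_{x_1}=\frac{\gamma^2gt^2}{2\delta}\ge1,\quad\nu^+_{u_1}=1-\delta,\quad\nu^+_{v_1}=1-\delta^4,\quad\nu^+_{u_2}=\nu^+_{v_2}=1.$$

The active slacks are $x_1$, $\sigma$ and all $r_j,u_j,v_j$, and their gradients are independent. If $D$ denotes their sum, then $\Lambda\ge D/2$. Put $\|e_w\|_G^2=e_w^TGe_w$. Dropping nonnegative terms,

$$e^TWe\ge\|e_w\|_G^2+m_1e_{y_1}+m_2e_{y_2},\qquad m_1=\frac{2x_1}\delta,\quad m_2=\frac{2e_{x_2}}\delta+3\delta^4v_1.$$

The formula for $\sigma$ gives $x_1,|e_{x_2}|\le\min(\delta^7,D)$ and $v_1\le\delta^2$. So $m:=|m_1|+|m_2|$ satisfies $m\le7\delta^6$ and $m\le5D/\delta$. The linearized constraints give $|e_{y_j}|\le D+Ct\|e_w\|_G$, with $C$ depending only on $\gamma$. Hence

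$$e^TWe\ge\tfrac12\|e_w\|_G^2-mD-\tfrac12C^2t^2m^2\ge\tfrac12\|e_w\|_G^2-(7\delta^6+18C^2\delta^4)D,$$

where we used $t^2\le1/\delta$. For small $\delta$, therefore, $\Lambda+e^TWe>0$ unless $D=0$ and $e_w=0$, which forces $e=0$. Lemma 3.1 applies, and the new iterate has the required form. □

## 6 A necessary and sufficient condition for stability

In all three examples, $y$ cannot decrease to first order unless an active constraint is released. The following condition excludes this.

**[T]** There is $s\in\mathcal T$ with $s_y<0$.

Condition [T] can be checked by one linear program. It holds if there are no $y$ components, or if the gradients $\nabla_wc_i(z^*)$, $i\in\mathcal A$, are independent.

A stationary point of $(QP)$ provides the estimate

$$\hat\nu^+=\nu^+-\xi^+\nabla S(z)-\xi\nabla^2S\,d \tag{6.1}$$

of the MPEC multiplier $\hat\nu^*$. The next definition adapts the hemistability of Bonnans [2].

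**Definition 6.1** *The SQP step is* stable *at $z^*$ if the following holds for every neighbourhood $V$ of $(z^*,\lambda^*,\hat\nu^*)$. At all $(z,\mu)$ sufficiently close to $(z^*,\mu^*)$ with $z_1,z_2\ge0$ and $\xi\ge0$, the problem $(QP)$ has a stationary point with $(z^+,\lambda^+,\hat\nu^+)\in V$.*

This asks for no rate and no bound on $\xi^+$. Call an iterate *settled* if $x=u=v=0$, and define

$$\varepsilon=\|z-z^*\|,\qquad\Delta=\varepsilon+\|\lambda-\lambda^*\|+\begin{cases}0&\text{if the iterate is settled},\\|\xi-\xi^*|&\text{otherwise.}\end{cases}$$

**Theorem 6.1** *Let $z^*$ be regular. The SQP step is stable at $z^*$ if and only if [T] holds.*

*If [T] holds, there are $\varrho,C>0$ with the following property. Start SQP sufficiently close to $(z^*,\mu^*)$, with $z_1,z_2\ge0$ and $\xi\ge0$. At each iteration choose any stationary point of $(QP)$ with $\|z^+-z^*\|<\varrho$, and any of its multipliers. Then every subproblem has a local minimizer in this ball, and*

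$$\Delta_{k+1}\le C\Delta_k\varepsilon_k\le C\Delta_k^2$$

*for all $k$ with at most one exception, at which $\Delta_{k+1}\le C\Delta_k$. Thus $z^{(k)}\to z^*$ Q-superlinearly, and $(z^{(k)},\lambda^{(k)})\to(z^*,\lambda^*)$ R-quadratically.*

**Proof.** *(a) Necessity.* Suppose that [T] fails. By Gordan's theorem of the alternative, there is a nonzero $\bar x\ge0$ with $\bar x^Ts_y=0$ for all $s\in\mathcal T$. Hence

$$|\bar x^Ts_y|\le C\|\nabla h(z^*)^Ts\|\quad\text{for all }s. \tag{6.2}$$

Take $\mu=\mu^*$, and let $z$ agree with $z^*$ except that $x=\delta^2\bar x$ and $y=y^*-\delta\bar x$. Stability would give stationary points with $(z^+,\lambda^+,\hat\nu^+)\to(z^*,\lambda^*,\hat\nu^*)$ as $\delta\downarrow0$. By [A4] and (6.1), we then have $u^+=v^+=0$, and the linearizations of $c_{\mathcal A}$ are active.

The last constraint of $(QP)$ reads $y^Tx^++\delta^2\bar x^Td_y\le0$. It implies $x^+=o(\delta^2)$ and $\bar x^Td_y\le0$. By Taylor's theorem,

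$$\nabla h(z^*)^T(z^+-z^*)=h(z)+\nabla h(z)^Td+O(\delta^2+\delta\|d\|)=o(\delta).$$

So (6.2) gives $\bar x^T(y^+-y^*)=o(\delta)$. But $\bar x^Td_y\le0$ gives $\bar x^T(y^+-y^*)\le-\delta\,\bar x^T\bar x$, a contradiction.

From now on assume [T]. We first choose $\varrho$ small, and then require $\Delta\le\bar\Delta$ for a small $\bar\Delta\le\varrho$. The constants in $O(\cdot)$ depend on neither choice.

*(b) A short feasible step.* Let $s(z)$ be the orthogonal projection of the vector in [T] onto the null space of $\nabla h(z)^T$. Then $s(z)=s+O(\varepsilon)$. Take the least-norm solution of $h+\nabla h^Td=0$ and add $K\varepsilon s(z)$, where $K$ is a large constant. This gives a step $\hat d=O(\varepsilon)$ with

$$h+\nabla h^T\hat d=0,\qquad\hat d_y\le0.$$

It is feasible in $(QP)$, because $S+\nabla S^T\hat d=x^T\hat d_y-u^Tv\le0$.

*(c) Existence.* Let $\mathcal C$ be the cone of directions that satisfy the linearizations of $c_{\mathcal A}$ at $z^*$, together with $d_x=0$ and $d_u,d_v\ge0$. By [A4], $\nabla f(z^*)^Td\ge0$ on $\mathcal C$, with equality exactly on $\mathcal T$. So by [A3], for small $\varrho$,

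$$\nabla f(z^*)^Td+\tfrac12d^T\widehat W^*d>0\quad\text{for }d\in\mathcal C,\ \|d\|=\varrho. \tag{6.3}$$

Minimize the objective of $(QP)$ over its feasible points in the closed ball of radius $\varrho$ about $z^*$. Suppose that minimizers lie on the boundary along a sequence with $\Delta\to0$. Their steps have a limit point $\bar d\in\mathcal C$ with $\|\bar d\|=\varrho$. Their objective values are at most those of $\hat d$, which tend to zero.

The objective term $\xi(d_x^Td_y+d_u^Td_v)$ is nonnegative at settled iterates, where feasibility forces $d_x=0$. At the other iterates it tends to $\xi^*\bar d_u^T\bar d_v\ge0$. So $\bar d$ contradicts (6.3). For small $\bar\Delta$ the minimizers are therefore interior, and are local minimizers of $(QP)$.

*(d) The active set.* Take any stationary point in the ball. The bounds on $y$ and the constraints outside $\mathcal A$ are inactive. Put $\pi^+=(\lambda_{\mathcal A}^+,\hat\nu_x^+,\hat\nu_u^+,\hat\nu_v^+)$, and let $I_y$ be the inclusion of the $y$ components. Stationarity reads

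$$\nabla f+\widehat Wd-\nabla h\,\pi^++I_y\Phi=0,\qquad\Phi:=-\hat\nu_y^+=\xi d_x+\xi^+x. \tag{6.4}$$

At a settled iterate $x^+=0$, so $\Phi=0$. Otherwise $\xi$ is bounded, and multiplying (6.4) by $s(z)$ gives $\xi^+x^Ts_y(z)=O(\varepsilon+\|d\|)$. Since $\xi^+x\ge0$ and $s_y(z)\le\frac12s_y<0$, this bounds $\xi^+x$. In both cases, by [A2],

$$\|\Phi\|+\|\pi^+-\pi^*\|=O(\varepsilon+\|d\|)=O(\varrho). \tag{6.5}$$

Hence $\lambda^+_i>0$ for $i\in\mathcal A\cap\mathcal I$. Also $\nu_u^+=\hat\nu_u^++\xi d_v+\xi^+v>0$, because $\xi d_v$ is nonnegative at settled iterates and is $O(\varrho)$ otherwise. Likewise $\nu_v^+>0$. Therefore

$$h+\nabla h^Td=(0,x^+,0,0). \tag{6.6}$$

Equations (6.4) and (6.6) are a perturbed Newton system for minimizing $f$ subject to $h=0$. Its matrix has a bounded inverse by [A2] and [A3]. Taylor expansion gives

$$\|z^+-z^*\|+\|\pi^+-\pi^*\|=O(\Delta\varepsilon+\|\Phi\|+\|x^+\|). \tag{6.7}$$

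*(e) The rate.* There are three cases.

*Case 1: the iterate is settled.* Then $z^+$ is settled, and (6.7) gives $\Delta^+=O(\Delta\varepsilon)$. This is the reduction to a Newton step used in [4, Section 5.1].

*Case 2: the iterate is not settled, and $x^+\ne0$.* Feasibility gives $y^Tx^+\le u^Tv-x^Td_y$, so $x^+=O(\varepsilon(\varepsilon+\|d\|))$. By (3.1) and (6.1),

$$\nu_x^+-\nu_x^*=(\xi^+-\xi^*)y+R,\qquad R:=\hat\nu_x^+-\hat\nu_x^*+\xi^*(y^+-y^*)+(\xi-\xi^*)d_y.$$

Some component of $\nu_x^+$ vanishes, so $\xi^+-\xi^*\le O(\|R\|)$. Either $\xi^*=0$ or some component of $\nu_x^*$ vanishes, so also $\xi^*-\xi^+\le O(\|R\|)$. By (6.5), $R=O(\varepsilon+\|d\|)$, and hence

$$\Phi=\xi x^++(\xi^+-\xi)x=O(\varepsilon(\Delta+\|d\|)).$$

Insert these bounds in (6.7) and use $\|d\|\le\varepsilon+\|z^+-z^*\|$. The left side of (6.7) is then $O(\Delta\varepsilon)$. It follows that $d=O(\varepsilon)$ and $R=O(\Delta\varepsilon)$, so $\Delta^+=O(\Delta\varepsilon)$.

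*Case 3: the iterate is not settled, and $x^+=0$.* Then $z^+$ is settled. By (6.6), $p=d-\hat d$ lies in the null space of $\nabla h(z)^T$. Stationarity and the feasibility of $\hat d$ give $(\nabla f+Wd)^Tp\le0$. Thus

$$p^T\widehat Wp=p^TWp\le-(\nabla f-\nabla h\,\pi^*+W\hat d)^Tp=O(\varepsilon\|p\|).$$

By [A3], $p=O(\varepsilon)$. Hence $d=O(\varepsilon)$, and (6.5) gives $\Delta^+=O(\varepsilon)$.

In every case $d=O(\varepsilon)$, so (6.5) proves stability. Settled iterates remain settled, so Case 3 occurs at most once. If $\Delta_0$ is small enough, induction keeps $\Delta_k\le\bar\Delta$ and gives the stated estimates. □

## 7 Discussion of assumptions

The table compares the three examples. All have regular solutions and well-posed subproblems along the iterates, and all violate [T].

| Problem | Constraints $c$ | $(QP)$ consistent whenever $z_1,z_2\ge0$ | Starting points | Behaviour |
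|---|---|---|---|---|
| (2.1) | linear | yes | open set | R-order $\sqrt2$ |
| (4.1) | linear | no | open set | arbitrarily slow, or no limit |
| (5.3) | quadratic | yes | a curve | error in $w$ multiplied by $\gamma$ every two steps |

For the third column, note that $z^+=0$ is always feasible for (2.1). For (4.1), take $x_0>0$ small, $x_1=x_2=0$, $u=v=0$ and all $y_i=1-x_0$. The linearization of $S\le0$ then reads $x_0^2+(1-2x_0)X^+\le0$, which is inconsistent.

Theorem 6.1 needs neither the consistency assumption nor the basis assumption of [4]. Problem (5.3) shows that the tangent direction in [T] cannot be replaced by a feasible direction, since decreasing $y$ is feasible there. The necessity statement concerns stability in the sense of Definition 6.1. It does not say that the primal iterates fail on every problem that violates [T].

The examples use the single constraint $z_1^Tz_2\le0$, exact Hessians, full steps and exact arithmetic, which is the setting of the theorem they refute. Their data are chosen so that both multipliers of a pair $(u_j,v_j)$ vanish together, and we do not claim that the behaviour persists under perturbation of the data. In all of them $S(z^{(k)})$ tends to zero doubly exponentially. A solver that rounds tiny complementarity residuals to zero, as described in [4, Section 8], would soon leave these trajectories. So would one that bounds $\xi$ through an elastic mode [1]. The examples therefore do not conflict with the numerical results of [3].

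## 8 Conclusions and future work

Regularity of an MPEC solution and consistency of the subproblems do not ensure local convergence of unmodified SQP. Even when the iterates converge, these assumptions give no rate. At a regular solution, the SQP step is stable exactly when [T] holds, and convergence is then R-quadratic.

Two questions remain open. The first is the worst order of convergence when the constraints are linear and the subproblems are uniformly consistent. The second is whether arbitrarily slow convergence can occur for the componentwise formulation $z_{1j}z_{2j}\le0$. Our constructions pass the violation of complementarity between pairs through a single shared constraint, which that formulation does not have.

## References

[1] Anitescu, M. On using the elastic mode in nonlinear programming approaches to mathematical programs with complementarity constraints. *SIAM Journal on Optimization*, 15:1203–1236, 2005.

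[2] Bonnans, J.F. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Applied Mathematics and Optimization*, 29:161–186, 1994.

[3] Fletcher, R. and Leyffer, S. Solving mathematical programs with complementarity constraints as nonlinear programs. *Optimization Methods and Software*, 19:15–40, 2004.

[4] Fletcher, R., Leyffer, S., Ralph, D. and Scholtes, S. Local convergence of SQP methods for mathematical programs with equilibrium constraints. Numerical Analysis Report NA/209, University of Dundee, 2002. Journal version: *SIAM Journal on Optimization*, 17:259–286, 2006.

[5] Fukushima, M. and Pang, J.-S. Some feasibility issues in mathematical programs with equilibrium constraints. *SIAM Journal on Optimization*, 8:673–681, 1998.

[6] Izmailov, A.F. and Solodov, M.V. An active-set Newton method for mathematical programs with complementarity constraints. *SIAM Journal on Optimization*, 19:1003–1027, 2008.

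[7] Izmailov, A.F. and Solodov, M.V. *Newton-Type Methods for Optimization and Variational Problems.* Springer, 2014.

[8] Luo, Z.-Q., Pang, J.-S. and Ralph, D. *Mathematical Programs with Equilibrium Constraints.* Cambridge University Press, 1996.

[9] Nurkanović, A. Local convergence results for sequential quadratic programming with complementarity constraints. arXiv:2604.18192, 2026.

[10] Nurkanović, A., Pozharskiy, A. and Diehl, M. Solving mathematical programs with complementarity constraints arising in nonsmooth optimal control. arXiv:2312.11022, 2023.

[11] Robinson, S.M. Perturbed Kuhn–Tucker points and rates of convergence for a class of nonlinear programming algorithms. *Mathematical Programming*, 7:1–16, 1974.

[12] Scheel, H. and Scholtes, S. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. *Mathematics of Operations Research*, 25:1–22, 2000.
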